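# A CONVERSE TO KOLMOGOROV'S THEOREM: DISTRIBUTION-FREE CLASSES OF SETS

Claude

*Autonomous unpublished manuscript*

Let $(X,\mathcal A,\lambda)$ be a probability space and $\mathcal C\subset\mathcal A$ a countable class of sets, not all of measure $0$ or $1$. Let $G_P$ be the Gaussian limit of the normalized empirical measures of a law $P$. Suppose that $\sup_{C\in\mathcal C}|G_P(C)|$ is finite and has the same law for all $P\ll\lambda$, or only for a set of such $P$ dense in total variation. We prove that $\mathcal C$ must come from a linear order. There are an integer $k$ and a uniformly distributed function $U$ such that, up to complements and closure in measure, $\mathcal C$ consists of the sets $\{U\in A\}$ where $1_A$ has at most $k$ jumps. The possible limit laws thus form a single sequence, beginning with those of Kolmogorov and Kuiper. The one-sample and two-sample statistics of such a class are distribution-free over all $P\ll\lambda$ at every sample size. An approximate version of the classification also holds, given a bound on the expected supremum.

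*Key words and phrases.* Distribution-free tests, Kolmogorov–Smirnov statistics, empirical measures, Vapnik–Červonenkis classes, Ramsey's theorem, small deviations.

## 1. Introduction

Let $P_n$ be the empirical measure of $n$ independent observations with law $P$. Kolmogorov (1933) found that the maximum of $|P_n-P|$ over half-lines has the same distribution for every continuous $P$ on $\mathbb R$. Kuiper (1960) used the corresponding fact for arcs of a circle. This property allows a test to be read from one table, and two samples to be compared when $P$ is unknown.

Dudley (1978) proved one-sample and two-sample central limit theorems for all suitably measurable Vapnik–Červonenkis classes. These give limit laws for Kolmogorov–Smirnov statistics over half-spaces, balls and many other classes. In his Section 6 he pointed out that in more than one dimension the limit laws vary with $P$, and suggested that they might agree on smaller families of laws. For quadrants, dependence on $P$ had been noticed by Simpson (1951). The usual remedies make the sets, the process or the critical values depend on the hypothesis or on the data (Rosenblatt (1952), Bickel (1969), Khmaladze (1993), Deb and Sen (2023)).

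This leaves the question whether a better choice of a fixed class could have avoided the difficulty. We answer it by finding all classes of sets, in any probability space, whose two-sided limit law does not depend on $P$.

We know of no earlier classification of this kind. The nearest statistical result is that of Birnbaum and Rubin (1954), who described the "strongly distribution-free" statistics on the line, where the order is given in advance. A combinatorial analogue is Cameron's (1976) theorem. It says that an infinite permutation group which is transitive on $n$-element sets for all $n$, but is not $n$-transitive for all $n$, preserves a linear or circular order up to reversal. Here neither an order nor a group is assumed.

Section 2 passes from absolutely continuous laws to discrete ones. Section 3 uses Ramsey's theorem to reach classes on finitely many copies of $[0,1]$. Sections 4 and 5 derive an exact identity from the probability that the supremum is very small. Section 6 extracts an order from this identity, and Section 7 completes the proofs.

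We now fix notation. A *law* is a probability measure. The centered Gaussian process $G_P$ has covariance $P(A\cap B)-P(A)P(B)$. Put
$$S_P:=\sup_{C\in\mathcal C}|G_P(C)|,\qquad d_P(A,B):=P(A\Delta B).$$
Let $\mathcal P(\lambda)$ be the set of laws $P\ll\lambda$, with the total variation metric. We take $\mathcal C$ countable. A $d_\lambda$-separable class, such as any class of Borel sets in $\mathbb R^d$, is treated through a countable dense subclass, which is also $d_P$-dense for all $P\in\mathcal P(\lambda)$. Let $\mathcal C^*$ be the $d_\lambda$-closure of the sets in $\mathcal C$ and their complements, taken modulo null sets.

For $k\ge0$ let $\mathcal J_k$ consist of the sets $A\subset[0,1]$ whose indicators are right-continuous step functions with at most $k$ jumps, all in $(0,1)$. For a Brownian bridge $b$, let $L_k$ be the law of
$$\sup_{A\in\mathcal J_k}\Big|\int_A db\Big|.$$
Then $L_1$ is Kolmogorov's law and $L_2$ is Kuiper's. Related distances built from several intervals were used by Davies and Kovac (2004).

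**(1.1). THEOREM.** *Let $(X,\mathcal A,\lambda)$ be a probability space and $\mathcal C\subset\mathcal A$ a countable class with $0<\lambda(C)<1$ for some $C\in\mathcal C$. The following are equivalent.*

*(a) There is a law $L$ on $[0,\infty)$ such that $S_P$ has law $L$ for all $P$ in a dense subset of $\mathcal P(\lambda)$.*

*(b) There are an integer $k\ge1$ and a measurable $U:X\to[0,1]$, uniformly distributed under $\lambda$, such that $\mathcal C^*=\{U^{-1}(A):A\in\mathcal J_k\}$.*

*In that case $S_P$ has law $L_k$ for every $P\in\mathcal P(\lambda)$.*

**(1.2). COROLLARY.** *Let $\mathcal C$ be as in (1.1), and let $P_n,Q_m$ be independent empirical measures for $P$. If (a) holds, then for all $m,n$ the laws of $\sup_{\mathcal C}|P_n-P|$ and $\sup_{\mathcal C}|P_n-Q_m|$ do not depend on $P\in\mathcal P(\lambda)$. Conversely, suppose that $\mathcal C$ is a Donsker class for $\lambda$. If one of these statistics has a law independent of $P\in\mathcal P(\lambda)$ along a sequence of sample sizes all tending to infinity, then (a) holds.*

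**(1.3). COROLLARY.** *Let $d\ge2$, and let $\mathcal C$ be a class of Borel sets in $\mathbb R^d$ for which $S_P$ is finite and has the same law for all $P$ with smooth positive densities. Then $\mathcal C$ cannot include all lower orthants, or all half-spaces, or all balls. If the values on $\mathcal C$ determine every absolutely continuous law, then (1.1b) holds, for $\lambda$ equivalent to Lebesgue measure, with $U$ one-to-one off a null set.*

So the familiar classes cannot be repaired by adding sets, or by restricting attention to smooth laws. A distribution-free class that distinguishes all densities has to list the points of $\mathbb R^d$ in a line, as a space-filling curve does.

**(1.4). THEOREM.** *For each $M<\infty$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Let $\mathcal C$ be a countable class in any probability space $(X,\mathcal A,\lambda)$, closed under complements, with $ES_\lambda\le M$ and $\varepsilon\le\lambda(C)\le1-\varepsilon$ for some $C\in\mathcal C$. Suppose that the laws of $S_P$ and $S_\lambda$ are within Lévy distance $\delta$ for all $P\in\mathcal P(\lambda)$. Then for some $k\ge1$ and measurable $U:X\to[0,1]$, the classes $\mathcal C$ and $U^{-1}(\mathcal J_k)$ are within Hausdorff distance $\varepsilon$ for $d_\lambda$.*

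We do not treat one-sided suprema or classes of functions, and the proof of (1.4) gives no explicit $\delta$.

The standard Gaussian facts used below are in Bogachev (1998). They are concentration of suprema, log-concavity, the support of Wiener measure, and Schilder's large deviation theorem.

## 2. Laws with small atoms

Write $\mathcal C=\{C_1,C_2,\dots\}$, and assume without loss of generality that $\mathcal C$ is closed under complements. Let $\mathcal A_j$ be the algebra generated by $C_1,\dots,C_j$. Remove from $X$ the countably many null atoms of these algebras.

**(2.1). LEMMA.** *If $ES_P\le M$ on a dense subset of $\mathcal P(\lambda)$, then $\mathcal C$ shatters no set of more than $1+2\pi M^2$ points.*

PROOF. If $m$ points are shattered, they are shattered by some $\{C_1,\dots,C_j\}$. They then lie in distinct atoms $A_i$ of $\mathcal A_j$. For $P:=m^{-1}\sum_i\lambda(\cdot\mid A_i)$,
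$$E\max_{l\le j}|G_P(C_l)|=\tfrac12\sum_iE|G_P(A_i)|=\big((m-1)/2\pi\big)^{1/2}.$$
The left side is continuous in $P$, so it is at most $M$. □

Through Section 3, assume (1.1a). A finite Gaussian supremum has finite mean, so (2.1) applies. Fix $v$ such that no $v$ points are shattered. By Dudley (1978, Lemma 7.13) there are a constant $K$ and an integer $w$, depending only on $v$, such that

(2.2) for every law $Q$ and $0<\varepsilon\le1$, a subclass of $\mathcal C$ whose members are at $d_Q$-distance at least $\varepsilon$ from each other has at most $K\varepsilon^{-w}$ members.

**(2.3). LEMMA.** *The Lévy distance between the laws of $S_P$ and $S_{P'}$ tends to $0$ with*
$$\sup_{C,D\in\mathcal C}|P(C\cap D)-P'(C\cap D)|,$$
*uniformly over all laws $P,P'$.*

PROOF. Choose an $\varepsilon$-net for $d_{(P+P')/2}$ with at most $K\varepsilon^{-w}$ members. By (2.2) and the entropy bound for Gaussian processes (Dudley (1967)), replacing $\mathcal C$ by the net changes each supremum by $O((\varepsilon\log(1/\varepsilon))^{1/2})$ in mean. On the net we have two Gaussian vectors of bounded dimension whose covariances differ by an amount tending to $0$. □

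Hence $S_P$ has law $L$ for all $P\in\mathcal P(\lambda)$. Taking $P=\lambda$ shows that $L\ne\delta_0$.

We next replace small atoms of $\mathcal A_j$ by points. This needs an argument, because a set in $\mathcal C$ could split many of the chosen atoms. The one given is a variant of the double sampling of Vapnik and Červonenkis (1971).

**(2.4). PROPOSITION.** *There is a sequence $x_1,x_2,\dots$, visiting each atom of each $\mathcal A_j$ infinitely often, with the following property. For finite convex combinations $P=\sum p_i\delta_{x_i}$, the law of $S_P$ tends to $L$ as $\max_ip_i\to0$.*

PROOF. Let $\lambda_{jx}$ be $\lambda$ conditioned on the atom of $\mathcal A_j$ containing $x$. Put
$$e_{jC}(x):=|1_C(x)-\lambda_{jx}(C)|.$$
Since $\mathcal C$ is totally bounded for $d_\lambda$, we have $\sup_C\int e_{jC}\,d\lambda\to0$ as $j\to\infty$.

Choose the $x_i$ independently with law $\lambda$, and fix $0<\eta<1$. Let $\rho_j$ be the probability that some $C\in\mathcal C$ has $e_{jC}(x_i)>2\eta$ for all $i\le w+1$. We show that $\rho_j\to0$.

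Fix $N>w$. For each $I\subset\{1,\dots,N\}$ of size $w+1$, let $C_I$ be the first set, if any, with $e_{jC}(x_i)>2\eta$ for all $i\in I$. Call $I$ *good* if $C_I$ exists and $e_{jC_I}(x_i)\le\eta$ for all other $i\le N$. Since $C_I$ depends only on the points indexed by $I$, each $I$ is good with probability $\rho_j-o(1)$. The sets belonging to two different good $I$ are at $d_Q$-distance at least $\eta/(2N)$, where
$$Q:=(2N)^{-1}\sum_{i\le N}(\delta_{x_i}+\lambda_{jx_i}).$$
So (2.2) gives
$$\binom N{w+1}\limsup_j\rho_j\le K(2N/\eta)^w.$$
Letting $N\to\infty$ proves that $\rho_j\to0$.

Almost surely, then, for every $N$ and rational $\eta>0$ there is a $j$ such that each $C$ has $e_{jC}(x_i)\le2\eta$ for all but at most $w$ indices $i\le N$. Given $P=\sum_{i\le N}p_i\delta_{x_i}$, let $P':=\sum p_i\lambda_{jx_i}\in\mathcal P(\lambda)$. Then
$$|P(C\cap D)-P'(C\cap D)|\le4\eta+2w\max_ip_i ,$$
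and (2.3) applies. Almost every sequence also visits every atom infinitely often. □

## 3. Pattern classes

Let $Y$ be the disjoint union of copies $Y_0,\dots,Y_m$ of $[0,1]$, called *lines*. A *step set* is a finite union of intervals of $Y$, taken modulo finite sets. The successive values of its indicator on a line form a *word*, that is, a nonempty alternating string of 0's and 1's. The $m+1$ words form its *pattern*.

DEFINITION. Let $\mathcal W$ be a nonempty finite set of patterns. Suppose that it is closed under exchanging 0 and 1 on all lines at once, and under replacing any one word by a word that is a subsequence of it. The step sets with patterns in $\mathcal W$ form a *pattern class*. The class is *free with law $L$* if the supremum of $|G_P|$ over it has law $L$ whenever $P$ is a mixture of the uniform laws on the lines.

The following construction is that of mutually indiscernible sequences. It comes from model theory, as does the bound on alternations within it; see Simon (2015). We use the product Ramsey theorem (Graham, Rothschild and Spencer (1990), Section 5.1) in this form. Let $N_0,\dots,N_m$ be infinite sets, and color with finitely many colors the tuples of subsets $F_i\subset N_i$ of prescribed finite sizes. Then there are arbitrarily large finite sets $H_i\subset N_i$ such that all tuples with $F_i\subset H_i$ have one color.

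**(3.1). PROPOSITION.** *Let $A_1,\dots,A_m$ be the atoms of $\mathcal A_j$. There is a pattern class $\mathcal K$ on $Y_0,\dots,Y_m$, free with law $L$, with the following property. For each $l\le j$, some set in $\mathcal K$ has indicator constant on every $Y_i$, $i\ge1$, with the value that $1_{C_l}$ takes on $A_i$.*

PROOF. Take disjoint infinite sets of indices $N_0,\dots,N_m$ such that $x_n\in A_i$ for $n\in N_i$, $i\ge1$. A tuple of finite sets $F_i\subset N_i$, each listed in increasing order, determines a trace of $\mathcal C$. This trace is a set of tuples of binary strings, and we use it as the color.

For each $n$, repeated use of Ramsey's theorem gives sets $H_i$ of size $n$ within which the trace depends only on the sizes of the $F_i$. Pass to a subsequence along which the trace for each tuple of positive sizes is eventually constant. Let $\mathcal T$ be the union of these limiting traces. Each limiting trace is an actual trace of $\mathcal C$ on points $x_n$, and $\mathcal T$ is closed under passing to nonempty subsequences of the strings.

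Every string occurring in $\mathcal T$ has fewer than $2v$ runs. Otherwise all binary strings of length $v$ would be subsequences of it, and $v$ points would be shattered.

Let $\mathcal W$ consist of the patterns which, for every $n$, give a member of $\mathcal T$ when each letter is repeated $n$ times. There is an $n_0$ for which it suffices to check $n=n_0$, since only finitely many patterns can occur. Now take a member of $\mathcal T$ whose strings all have a large length $n$, and delete the runs shorter than $n_0$. This deletes a bounded number of letters, and what remains has its pattern in $\mathcal W$. In particular $\mathcal W$ is nonempty, so it defines a pattern class $\mathcal K$. Applied to the trace of $C_l$, the same step gives the last assertion.

Regard strings of length $n$ as step sets constant on intervals of length $1/n$. The trace for sizes $(n,\dots,n)$ is then within Hausdorff distance $O(1/n)$ of $\mathcal K$ in measure. Give weight $p_i$ to $Y_i$, and spread the same weight equally over the corresponding $n$ points of $X$. By (2.4) the law of the Gaussian supremum over the trace tends to $L$. The Gaussian process on $Y$ is uniformly continuous on step sets with a bounded number of jumps. So its supremum over $\mathcal K$ has law $L$. □

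**(3.2). LEMMA.** *Let $\mathcal B\subset\mathcal J_k$ be nonempty and closed under complements. If $\sup_{A\in\mathcal B}|\int_Adb|$ has law $L_k$, then $\mathcal B$ is dense in $\mathcal J_k$ in measure. In particular the laws $L_k$ are distinct.*

PROOF. The suprema over $\mathcal B$ and over $\mathcal J_k$ are continuous seminorms of the path $b$. One is at most the other and they have the same law, so they agree almost surely. Hence they agree on all continuous $f$ with $f(0)=f(1)=0$.

Let $A$ have exactly $k$ jumps. Choose such an $f$ with $|f|\le1$ and $\int_Adf=k$, and with $|f|=1$ only at these jumps. The set $A$ is the only maximizer of $\int_Bdf$ over the compact class $\mathcal J_k$, so it lies in the closure of $\mathcal B$. Such sets $A$ are dense in $\mathcal J_k$. □

Let $k$ be the largest number of jumps on $Y_0$ of a set in $\mathcal K$. Putting all the weight on $Y_0$ shows that $L=L_k$. So $k\ge1$, and $k$ does not depend on $j$. This identifies the limit law. Sections 4 to 6 identify the class.

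## 4. Brownian motion with small alternating sums

Fix $k\ge1$. Put $\kappa:=\pi^2/8$, and let $\phi(x):=\cos(\pi x/2)$ for $|x|\le1$ and $\phi(x):=0$ otherwise. Let $p_s(x,y)$ be the transition density of Brownian motion killed outside $(-1,1)$. Its sine series gives, uniformly in $x,y$,
$$\int p_s(x,y)\phi(y)\,dy=e^{-\kappa s}\phi(x),\qquad p_s(x,y)=e^{-\kappa s}\phi(x)\phi(y)\big(1+O(e^{-s})\big)\quad(s\to\infty).\tag{4.1}$$
Also $\int\phi^2=1$ and $\int\phi=4/\pi$.

For a continuous path $f$ on $[0,t]$, let $I_r(f)$ be the compact interval of values
$$f(t_r)-f(t_{r-1})+\cdots\pm f(t_1),\qquad t_1\le\cdots\le t_r,$$
with $I_0(f):=\{0\}$. Call $f$ *admissible* if $I_k(f)\subset[-k,k]$. Every path with $|f|\le1$ is admissible, and every admissible path has $\max f-\min f\le2k$.

Define a finite measure $\mu_t$ on admissible paths as follows. For odd $k$, start Brownian motion with Lebesgue measure and restrict to admissible paths. For even $k$, admissibility is unaffected by adding constants. In that case start at $0$, restrict to admissible paths, and then *center* each path so that $\max f=-\min f$. In both cases the total mass $z_t$ is at least a positive constant times $e^{-\kappa t}$.

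For $0<\eta<1$, call a path *$\eta$-rich* if it alternately rises and falls by at least $2-\eta$ over $8k$ successive nonoverlapping time intervals.

**(4.2). LEMMA.** *There is a $\theta>\kappa$, depending on $\eta$, such that with probability $1-O(e^{-\theta t})$ a Brownian path on $[0,t]$ is $\eta$-rich or has $\max f-\min f>2k$.*

PROOF. From the current position $y$, wait for the exit from $(y-\eta/2,\,y+2-\eta)$. An exit at the top completes a rise. After an exit at the bottom, try again from the new position. Once a rise is complete, look for a fall in the symmetric way, and continue.

If $\max f-\min f\le2k$, there are at most $4k/\eta$ consecutive failures. So if the path is not rich, $t$ is at most the sum of a fixed number of these exit times. They are independent exit times from intervals of length $2-\eta/2$. Each has a finite exponential moment of some order $\theta>\kappa$, and Markov's inequality applies. □

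**(4.3). PROPOSITION.** *There is a sequence $t\to\infty$ along which, under $\mu_t/z_t$,*

*(i) for each $r\le k$, the endpoints of $I_r(f)$ tend to $-r$ and $r$ in probability;*

*(ii) $(f(0),f(t))$ converges in law to the distribution with density $(\pi/4)^2\phi(x)\phi(y)$.*

PROOF. By (4.2) the paths that are not $\eta$-rich have mass $o(z_t)$. Let $f$ be rich and admissible.

Suppose that $k$ is odd. On one side of any time $s$ there are at least $(k-1)/2$ rises and as many falls. Combining those of the appropriate sign with $f(s)$ in an alternating sum gives
$$|f(s)|+(k-1)(2-\eta)/2\le k.$$
Suppose that $k$ is even. Two times $s,s'$ cut $[0,t]$ into three parts, one of which contains at least $(k-2)/2$ rises and as many falls. In the same way,
$$|f(s)-f(s')|+(k-2)(2-\eta)/2\le k.$$
In both cases $|f|\le1+k\eta$, after centering if $k$ is even. The rises then run from within $2k\eta$ of $-1$ to within $2k\eta$ of $1$. This proves (i) along every sequence.

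For (ii), fix a large $R$. Since $\kappa<2$, the lower bound on $z_t$ shows that
$$z_{t+2R}\ge e^{-4R}z_t\tag{4.4}$$
for arbitrarily large $t$. To obtain $\mu_{t+2R}$, take a middle piece according to $\mu_t$ and attach independent Brownian pieces of length $R$ at both ends. Keep the result if it is admissible, and center it again if $k$ is even.

Suppose that the middle piece is $\eta$-rich. If the end pieces stay in $|f|\le1-k^2\eta$, the whole path is admissible, because an alternating sum using a point of an end piece has absolute value at most
$$1-k^2\eta+(k-1)(1+k\eta)\le k.$$
Conversely, if the whole path is admissible, the bound just proved applies to it. The new centering then moves it by at most $2k\eta$, and before this move the end pieces stay in $|f|\le1+3k\eta$.

The probability that the maximum modulus of an end piece lies between $1-k^2\eta$ and $1+3k\eta$ tends to $0$ with $\eta$, uniformly in its starting point. Hence, for bounded uniformly continuous $g$, as $t\to\infty$,
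$$\int g(f(0),f(t+2R))\,d\mu_{t+2R}=\int\!\Big[\iint p_R(f(0),x)\,p_R(f(t),y)\,g(x,y)\,dx\,dy\Big]d\mu_t+o(z_t).$$
Divide by the same formula for $g=1$, and use (4.4) and (4.1). Along the times in (4.4), every limit law of the endpoints under $\mu_{t+2R}/z_{t+2R}$ has density
$$(\pi/4)^2\phi(x)\phi(y)\big(1+O(e^{-R})\big).$$
Let $R\to\infty$ and take a diagonal sequence. □

## 5. An identity for free pattern classes

Let $\mathcal K$ be free with law $L_k$, $k\ge1$. By (3.2), $k$ is the largest number of jumps on $Y_0$. Cut $Y_0$ into three consecutive lines, and call the middle one $Y_0$ from now on. This gives another pattern class. It is still free, since increasing homeomorphisms of a line preserve a pattern class.

Call all lines other than $Y_0$ *short*, and let $Z$ be their union. Give them masses $q_i\ge0$ with sum $q>0$. Let $W$ be white noise on $Z$ with these masses, and put $T:=W(Z)$.

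By taking complements, we need only consider sets whose word on $Y_0$ ends in $0$. Let $\mathcal D_r$ be the class of traces on $Z$ of those that have exactly $r$ jumps on $Y_0$. Deleting the first or the last letter on $Y_0$ shows that
$$D\in\mathcal D_k\quad\text{implies}\quad D\in\mathcal D_{k-1}\ \text{ and }\ Z\setminus D\in\mathcal D_{k-1}.\tag{5.1}$$
A set in $\mathcal D_k$ omits the last of the three pieces just cut. It contains the first piece if $k$ is odd, and omits it if $k$ is even.

For odd $k$, fix $D_0\in\mathcal D_k$ and put $u:=W(D_0)$. For even $k$, put $D_0:=\emptyset$ and let $u$ be a real variable; in this case $E$ will include integration over $u$ with respect to Lebesgue measure. Let $\epsilon_r$ be $1$ for odd $r$ and $0$ for even $r$. Define
$$\Omega:=\{\,|W(D)-\epsilon_ru|\le k-r\ \text{ for all }r<k\text{ and }D\in\mathcal D_r\,\}.$$

**(5.2). PROPOSITION.** *We have $\mathcal D_k=\{D_0\}$, so that $D_0$ is a union of lines. For all masses $q_i$,*
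$$E[\phi(u)\phi(u-T);\,\Omega]=e^{-\kappa q}.$$

Before the proof we record one case of the identity. A *chain through* a union of lines is the family of its initial segments, for some ordering and orientation of those lines. Call $\mathcal K$ *chained* if $\mathcal D_{k-1}$ contains

* a chain through $D_0$ and a chain through $Z\setminus D_0$, when $k$ is odd;
* a chain through $Z$, when $k$ is even.

In that case let $\Omega_0\supset\Omega$ be the event that $|W(D)-\epsilon_{k-1}u|\le1$ on these chains. Along a chain $W$ is a Brownian motion, so the first formula in (4.1) gives
$$E[\phi(u)\phi(u-T);\,\Omega_0]=e^{-\kappa q}.\tag{5.3}$$

The *standard class* is $\mathcal J_k$ on three lines laid end to end, with $Y_0$ in the middle. It is chained, and $\mathcal D_k=\{D_0\}$. It also has $\Omega=\Omega_0$. Indeed, on $\Omega_0$ we can write $W=df$ on $Z$, where $f$ is continuous on the whole interval, $|f|\le1$, and $f=u$ at the start of $Y_0$. The two end values of $f$ are equal, and are zero if $k$ is odd. We may let $f$ oscillate repeatedly between $-1$ and $1$ on $Y_0$. The bounds $|\int_Adf|\le k$ for $A\in\mathcal J_k$ then give all the inequalities in $\Omega$.

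PROOF OF (5.2). First let all $q_i>0$, and give $Y_0$ a large mass $t$. For the corresponding law $P$, the process $(t+q)^{1/2}G_P$ is white noise conditioned to have total $0$. Put
$$\Lambda_t:=(2\pi(t+q))^{-1/2}\Pr\Big\{(t+q)^{1/2}\sup_{\mathcal K}|G_P|\le k\Big\}.$$
Since $\mathcal K$ is free, $\Lambda_t$ is the same for $\mathcal K$ as for the standard class with the same $t$ and $q$.

Write the noise on $Y_0$ as $df$ on $[0,t]$, with $f(0)=u$. The conditioning says that $f(t)=u-T$, and the event in $\Lambda_t$ is
$$I_r(f)+W(D)-\epsilon_ru\subset[-k,k]\qquad(r\le k,\ D\in\mathcal D_r).\tag{5.4}$$

Suppose for now that $D_0\in\mathcal D_k$, which is automatic for odd $k$. The condition for $r=k$ and $D=D_0$ says exactly that $f$ is admissible. Therefore
$$\Lambda_t=\int\psi(f(0),f(t))\,h(f)\,d\mu_t .$$
Here $\psi(x,y)$ is the density of $(u,u-T)$ for odd $k$, and the density of $T$ at $x-y$ for even $k$. It is bounded and continuous. The factor $h(f)$ is the probability of the remaining conditions (5.4), given that $u=f(0)$ and $T=f(0)-f(t)$. It depends only on $f(0)$, $f(t)$ and the endpoints of the intervals $I_r(f)$.

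We pass to the limit by (4.3). The event $\Omega$ is the unit ball of a continuous seminorm of $(u,W)$. Its boundary is null, because the distribution function of such a Gaussian seminorm is positive and log-concave, hence continuous, on $(0,\infty)$. (For this purpose Lebesgue measure in $u$ may be replaced by a normal law.) Also, the conditioned noise is a fixed Gaussian process plus a linear function of $(f(0),f(t))$. So if $\mathcal D_k=\{D_0\}$, then $h$ is continuous at almost every point for the limit law in (4.3). Along the sequence found there,
$$\Lambda_t/z_t\to(\pi/4)^2E[\phi(u)\phi(u-T);\,\Omega].\tag{5.5}$$
If $\mathcal D_k$ has another member $D_1$, the limiting conditions include $W(D_1)=W(D_0)$. This has probability $0$, and then $\Lambda_t/z_t\to0$.

Apply (5.5) to the standard class and use (5.3). This gives
$$\Lambda_t/z_t\to(\pi/4)^2e^{-\kappa q}.\tag{5.6}$$
Both assertions follow, provided $D_0\in\mathcal D_k$.

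It remains to exclude a nonempty $D\in\mathcal D_k$ when $k$ is even. Since $D\ne Z$, the pair $(W(D),T)$ has a Gaussian density. Its supremum $\chi(a)$ over the second variable is integrable. Let $K_a$ be the set of paths from $0$ with $I_k(f)+a\subset[-k,k]$. Then
$$\Lambda_t\le\int\Pr(K_a)\chi(a)\,da.$$
We have $K_{-a}=-K_a$ and $\frac12(K_a+K_{-a})\subset K_0$. By log-concavity, $\Pr(K_a)\le\Pr(K_0)=z_t$. For $a\ne0$, paths in $K_a$ have $\max f-\min f\le2k$ and are not $\eta$-rich if $k\eta<2|a|$. So $\Pr(K_a)=o(z_t)$ by (4.2). Dominated convergence gives $\Lambda_t=o(z_t)$, contrary to (5.6).

Finally, write the noise on the $i$th short line as $q_i^{1/2}$ times a fixed noise. Since $\Omega$ has null boundary, dominated convergence extends the identity to the case where some $q_i$ vanish. □

## 6. Construction of the order

The purpose of this section is the following result.

**(6.1). THEOREM.** *Let $\mathcal K$ be a pattern class, free with law $L_k$, $k\ge1$, and with $Y_0$ cut as in Section 5. Its lines can be oriented and laid end to end so that every set in $\mathcal K$ has at most $k$ jumps.*

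Write $\mathcal D:=\mathcal D_{k-1}$. An *edge on* a short line $Y_i$ is a family in $\mathcal D$ of sets $B\cup J$. Here $J$ runs through all initial segments of $Y_i$, or through all final segments. The *base* $B$ is a fixed union of other short lines.

If $D\in\mathcal D$ splits some lines, passing to subsequences of words lets us fill or empty each of them at will. In the same way we get an edge on any one split line, with each other split line filled or emptied at will.

Let $\Omega'\supset\Omega$ be defined by the conditions with $r=k-1$ alone. Where $\phi(u)\ne0$, failure of another condition requires a Gaussian variable of variance at most $q$ to exceed $2$ in absolute value. So (5.2) and Gaussian concentration give
$$0\le E[\phi(u)\phi(u-T);\,\Omega']-e^{-\kappa q}\le\exp\big(-(2-o(1))/q\big).\tag{6.2}$$
The first inequality holds for all masses. The second holds as $q\to0$ with the ratios $q_i/q$ fixed. In the next two proofs, lines not mentioned have mass $0$.

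**(6.3). LEMMA.** *If $k$ is odd, $\mathcal K$ is chained.*

PROOF. Call $D_0$ and $Z\setminus D_0$ the two *sides*. Put
$$a:=W(D_0),\qquad b:=W(Z\setminus D_0),\qquad F:=\cos(\pi a/2)\cos(\pi b/2).$$
Then $EF=e^{-\kappa q}$, and $\Omega'$ is the event that $|W|\le1$ on $\mathcal D$. By (5.1), $|a|,|b|\le1$ on $\Omega'$. So the middle term of (6.2) is $E[F;\Omega']-EF$. We prove three statements, each by letting $q\to0$.

*(i) No set in $\mathcal D$ meets both sides.* Otherwise some set in $\mathcal D$ contains a whole line from each side. Give these two lines mass $q/2$ each. Then $|a+b|\le1$ on $\Omega'$. Since $F\ge0$ when $|a|,|b|\le1$,
$$EF-E[F;\Omega']\ge\tfrac14\Pr\{\tfrac12<a,b<\tfrac23\}-\Pr\{\max(|a|,|b|)>1\}.$$
The first term is $\exp(-(1+o(1))/(2q))$ and the second is $O(e^{-1/q})$. So the right side is positive for small $q$, contrary to (6.2).

*(ii) For distinct lines $Y_i,Y_j$ on one side, there cannot be both an edge on $Y_i$ whose base contains $Y_j$ and an edge on $Y_j$ whose base contains $Y_i$.* Suppose there are, and give both lines mass $q/2$. Then $F=\cos(\pi T/2)$. Let $H_i$ and $H_j$ be the events that $|W|\le1$ along the respective edges. We have $\Omega'\subset H_i\cap H_j$, and $F\ge0$ on $H_i$.

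Along the first edge, $W$ is a Brownian motion that starts at $W(Y_j)$ and ends at $T$. Once it hits $\pm1$, the conditional expectation of $F$ is $0$. Thus
$$|E[F;H_i^c]|\le\Pr\{|W(Y_j)|>1\}=O(e^{-1/q}).$$

On the other hand, take a small $\delta>0$ and consider the following path, with each line oriented as in its edge. On $Y_i$ it rises linearly by $(1-\delta)/2$. On $Y_j$ it rises linearly by $(1+3\delta)/2$ over a fraction $1-\delta$ of the line, then falls linearly by $2\delta$. A uniform neighborhood of this path lies in $H_i\setminus H_j$, and $F$ is bounded below there by a positive constant. The energy of the path is $(1+O(\delta))/(2q)$. By Schilder's theorem,
$$E[F;H_i\setminus H_j]\ge e^{-3/(4q)}$$
for small $q$. Hence $E[F;\Omega']<EF$, contrary to (6.2).

*(iii) In any nonempty collection $I$ of lines on one side, some line has an edge whose base contains all the other lines of $I$.* Otherwise each $D\in\mathcal D$ either contains all lines of $I$ or omits one of them entirely. Give the lines of $I$ equal masses. Sets of the second kind have mass at most $(1-1/|I|)q$. So $\Omega'$ differs from $\{|T|\le1\}$ by an event of probability at most $\exp(-(1+c)/(2q))$, for some $c>0$ and all small $q$. But
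$$-E[\cos(\pi T/2);\,|T|>1]=\exp\big(-(1+o(1))/(2q)\big).$$
This contradicts the upper bound in (6.2).

Now take one side. Choose its last line, with an edge, by (iii). Remove that line and repeat. The base of each chosen edge contains all earlier lines of the side. It contains no later line, by (ii), and nothing from the other side, by (i). These edges therefore form a chain through the side. □

**(6.4). LEMMA.** *If $k$ is even, $\mathcal K$ is chained.*

PROOF. Now $\Omega'$ is the event that $|u-W|\le1$ on $\mathcal D$. For $|x|\le2$, direct integration gives
$$(\phi*\phi)(x)=\Big(1-\frac{|x|}2\Big)\cos\frac{\pi x}2+\frac1\pi\sin\frac{\pi|x|}2=\cos\frac{\pi x}2+\frac{\pi^2|x|^3}{24}+O(|x|^5).\tag{6.5}$$

Suppose that some short line has no edge, and give it all the mass $q$. No set in $\mathcal D$ splits this line. So the middle term of (6.2) is
$$E(\phi*\phi)(T)-E\cos(\pi T/2),$$
where these are ordinary expectations. By (6.5) it has exact order $q^{3/2}$ as $q\to0$, contrary to (6.2). We can therefore choose an edge, with base $B_i$, on each short line $Y_i$.

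Next give mass $s$ to each line in a collection $I$. Write $x_i:=W(Y_i)$, and let $x(B)$ be the sum of the $x_i$ with $i\in I$ and $Y_i\subset B$. In the first inequality of (6.2), keep only the conditions along the chosen edges. Given the $x_i$, the noises on different lines are independent bridges, so
$$e^{-\kappa s|I|}\le\iint\phi(u)\phi(u-x(Z))\prod_{i\in I}p_s\big(u-x(B_i),\,u-x(B_i)-x_i\big)\,dx\,du.$$
Let $s\to\infty$. By (4.1),
$$1\le\iint\phi(u)\phi(u-x(Z))\prod_{i\in I}\phi(u-x(B_i))\,\phi(u-x(B_i)-x_i)\,dx\,du.\tag{6.6}$$

Write $j\prec i$ if $Y_j\subset B_i$. Take two lines, and suppose that neither or both of $i\prec j$ and $j\prec i$ hold. In either case a change of variables turns the integral in (6.6) into $\int\phi^3\cdot(\phi*\phi*\phi)$. The convolution is even and log-concave, so it is largest at $0$. Computing that value from (6.5), we get
$$\int\phi^3\cdot(\phi*\phi*\phi)\le\frac8{3\pi}\Big(\frac34+\frac3{\pi^2}\Big)<0.9 .$$
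So exactly one of the two relations holds.

If three lines formed a cycle for $\prec$, the integrand in (6.6) would be the product of
$$\phi(u)\prod_{i=1}^3\phi(u-x_i)\qquad\text{and}\qquad\phi(u-x(Z))\prod_{i=1}^3\phi(u-x(Z)+x_i).$$
Both functions have norm $1$ in $L^2(\mathbb R^4)$. They are not proportional: near $u=0$, $x_1=x_2=x_3=\frac12$, only the first is positive. By the Cauchy–Schwarz inequality the integral is less than $1$, contrary to (6.6).

Thus $\prec$ is a linear order, and the chosen edges form a chain through $Z$. □

PROOF OF (6.1). Take all $q_i>0$. By the two lemmas, (5.3) holds as well as (5.2). Therefore
$$E[\phi(u)\phi(u-T);\,\Omega_0\setminus\Omega]=0.$$
The weight is positive wherever the inequalities defining $\Omega_0$ are strict. Also $\Omega$ is closed, and Wiener measure has full support. So every continuous path $W$ (with a value of $u$, if $k$ is even) that satisfies those inequalities strictly belongs to $\Omega$.

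For odd $k$, lay out $D_0$ in the order of its chain, then $Y_0$, then $Z\setminus D_0$ in the reverse of its chain order. For even $k$, lay out $Z$ in the reverse of its chain order, then $Y_0$. Let $f$ be continuous on the resulting interval, zero at both ends, with $|f|<1$. Take $W=df$ on $Z$, and let $u$ be the value of $f$ at the start of $Y_0$.

The quantities bounded in $\Omega_0$ are values of $\pm f$, so $(u,W)\in\Omega$. Let $A\in\mathcal K$ have $r$ jumps on $Y_0$, last letter $0$ there, and trace $D$ on $Z$. Then
$$\Big|\int_Adf\Big|\le r+|W(D)-\epsilon_ru|\le k,$$
where for $r=k$ we use $\mathcal D_k=\{D_0\}$. The supremum of the left side over all such $f$ is the number of jumps of $A$ in the whole interval. Every other set in $\mathcal K$ is the complement of such an $A$. □

## 7. Proofs of the main results

PROOF OF (1.1). Assume (a). By Section 3, $L=L_k$ for some $k\ge1$. By (3.1) and (6.1), the atoms of each $\mathcal A_j$ can be ordered so that each of $1_{C_1},\dots,1_{C_j}$ changes value at most $k$ times. Lay these atoms along $[0,1]$ as intervals whose lengths are their $\lambda$-measures. We obtain sets $J_{j1},\dots,J_{jj}\in\mathcal J_k$ whose indicators, under Lebesgue measure, have the joint law of $1_{C_1},\dots,1_{C_j}$ under $\lambda$.

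Since $\mathcal J_k$ is compact in measure, along a subsequence we have $J_{jl}\to J_l\in\mathcal J_k$ for every $l$. The sequences $(1_{J_l})$ and $(1_{C_l})$ have the same law. Hence $\sup_l|\int_{J_l}db|$ has law $L_k$. By (3.2), $\{J_l\}$ is dense in $\mathcal J_k$.

In particular the $J_l$ generate the Borel sets modulo null sets. So there is a Borel map $H:\{0,1\}^{\mathbb N}\to[0,1]$ with $H((1_{J_l}(s))_l)=s$ for almost all $s$. Put
$$U(x):=H\big((1_{C_l}(x))_l\big).$$
Equality of the two joint laws shows that $U$ is uniform and that $C_l=U^{-1}(J_l)$ almost everywhere. This proves (b).

Conversely, assume (b) and let $P\ll\lambda$. Then $U$ has a continuous distribution function under $P$, and $d_\lambda$-density implies $d_P$-density. The probability integral transformation shows that $S_P$ has law $L_k$. □

PROOF OF (1.2). Assume (a). Off one null set, the members of $\mathcal C$ and their complements are the sets $U^{-1}(J_l)$, with $\{J_l\}$ dense in $\mathcal J_k$. The sample values of $U$ are almost surely distinct points of $(0,1)$.

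Any $A\in\mathcal J_k$ can be approximated in measure by sets that contain the same sample values and have exactly $k$ jumps, none at a sample value. Those sets are in turn approximated, jump by jump, by the $J_l$. So both statistics equal the corresponding suprema over $\mathcal J_k$. Their laws do not depend on $P$, by the probability integral transformation.

For the converse, let $L$ be the law of $S_\lambda$. Along the given sample sizes, the normalized statistic converges in law to $L$ under $\lambda$, and hence under every $P\in\mathcal P(\lambda)$. For two samples this uses Dudley (1978, Theorem 6.1). The finite-dimensional central limit theorem shows that every $S_P$ is stochastically at most $L$. By (2.1), $\mathcal C$ is a Vapnik–Červonenkis class off a null set.

A countable Vapnik–Červonenkis class is a Donsker class for every law (Dudley (1978), Theorem 7.1, applied to the closure of the image of $X$ in $\{0,1\}^{\mathbb N}$). So the limit law under $P$ is also that of $S_P$, which gives (a). □

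PROOF OF (1.3). Take $\lambda$ to be a standard normal law. The laws with smooth positive densities are dense in $\mathcal P(\lambda)$. We may assume that some set in $\mathcal C$ has measure strictly between $0$ and $1$, so (1.1b) holds. Any $n$ sets in $\mathcal C$ then cut $\mathbb R^d$ into at most $kn+1$ pieces of positive measure. Suitably placed lower orthants, half-spaces or balls give at least $cn^2$ such pieces, with $c>0$.

For the last assertion, a density $g$ and its conditional expectation $E_\lambda(g\mid U)$ give the same mass to each $C\in\mathcal C$. If $\mathcal C$ determines laws, every density is therefore almost everywhere a function of $U$. So are the coordinate functions, and $U$ is one-to-one off a null set. □

PROOF OF (1.4). Suppose that the assertion fails for classes $\mathcal C_n$ and laws $\lambda_n$, with $\delta_n\to0$. The medians of all the suprema $S_P$ are bounded uniformly for large $n$. By Gaussian concentration, so are their means. Thus (2.1) and (2.2) hold with common constants.

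Choose sequences $(C_{nl})_l$ in $\mathcal C_n$, with repetitions allowed and sets listed together with their complements. We can arrange that $\varepsilon\le\lambda_n(C_{n1})\le1-\varepsilon$, and that for each $i$ the first $N_i$ terms form a $1/i$-net, where $N_i$ does not depend on $n$. Let $\pi_n(x):=(1_{C_{nl}}(x))_l$. Along a subsequence the laws of $\pi_n$ converge weakly to a law $\lambda'$ on $\{0,1\}^{\mathbb N}$. Let $\mathcal C'$ be the class of coordinate sets there. Its first $N_i$ members again form a $1/i$-net.

Let $P'$ have a positive density $g$ with respect to $\lambda'$ that depends on finitely many coordinates. Let $P^{(n)}$ have density proportional to $g\circ\pi_n$ with respect to $\lambda_n$. These densities are uniformly bounded, and the covariances converge on each finite net. As in (2.3), $S_{P^{(n)}}$ converges in law to $S_{P'}$. Comparing with the case $g=1$ shows that $S_{P'}$ and $S_{\lambda'}$ have the same law, and both are finite. Such $P'$ are dense in $\mathcal P(\lambda')$. So (1.1) gives an integer $k$ and a uniform function $U'$ for $\mathcal C'$.

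Given $\eta>0$, choose $U''$ with values in $[0,1]$, depending on finitely many coordinates, such that $\lambda'\{|U'-U''|>\eta\}<\eta$. For every $A\in\mathcal J_k$,
$$\lambda'\big(U'^{-1}(A)\,\Delta\,U''^{-1}(A)\big)\le(2k+1)\eta .$$
The class $U''^{-1}(\mathcal J_k)$ consists of finitely many cylinder sets. Their distances from the members of each finite net therefore converge as $n\to\infty$. For small $\eta$ and large $n$ in the subsequence, $\mathcal C_n$ is within Hausdorff distance $\varepsilon$ of $(U''\circ\pi_n)^{-1}(\mathcal J_k)$. This is a contradiction. □

## REFERENCES

BICKEL, P. J. (1969). A distribution free version of the Smirnov two sample test in the $p$-variate case. *Ann. Math. Statist.* **40** 1–23.

BIRNBAUM, Z. W. and RUBIN, H. (1954). On distribution-free statistics. *Ann. Math. Statist.* **25** 593–598.

BOGACHEV, V. I. (1998). *Gaussian Measures.* Amer. Math. Soc., Providence.

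CAMERON, P. J. (1976). Transitivity of permutation groups on unordered sets. *Math. Z.* **148** 127–139.

DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

DEB, N. and SEN, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* **118** 192–207.

DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis* **1** 290–330.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probability* **6** 899–929. Correction (1979), **7** 909–911.

GRAHAM, R. L., ROTHSCHILD, B. L. and SPENCER, J. H. (1990). *Ramsey Theory*, 2nd ed. Wiley, New York.

KHMALADZE, E. V. (1993). Goodness of fit problem and scanning innovation martingales. *Ann. Statist.* **21** 798–829.

KOLMOGOROV, A. N. (1933). Sulla determinazione empirica di una legge di distribuzione. *Giorn. Ist. Ital. Attuari* **4** 83–91.

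KUIPER, N. H. (1960). Tests concerning random points on a circle. *Nederl. Akad. Wetensch. Proc. Ser. A* **63** 38–47.

ROSENBLATT, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23** 470–472.

SIMON, P. (2015). *A Guide to NIP Theories.* Cambridge Univ. Press.

SIMPSON, P. B. (1951). Note on the estimation of a bivariate distribution function. *Ann. Math. Statist.* **22** 476–478.

VAPNIK, V. N. and ČERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theor. Probability Appl.* **16** 264–280.
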